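# Sharp Polynomial Mixing Times for Conditional Markov Chains with Noisy Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

The known general mixing bounds for Conditional Markov Chains (Linear-Chain Conditional Random Fields) rest on Birkhoff's contraction theorem and give mixing times exponential in the model weights. We show that noise in the observations removes the exponential, whatever the transition structure. With $k$ labels, transition matrices of projective diameter $\Delta$ and noise of size $\sigma$ in the label scores, the expected Hilbert distance between two forward vectors halves every $O(1+k\Delta^2/\sigma^2)$ steps. With no bound on the weights at all, the expected mutual information between labels $n$ steps apart is at most $4\sqrt{k/(\sigma^2 n)}$. Both orders are optimal. For linear features and Gaussian observations, the noise hypothesis amounts to affine independence of the labels' weight vectors, and it cannot be dropped. As a consequence, Maximum Likelihood learns a nearly optimal sequence labeller from one training sequence of polynomial length.

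## 1 Introduction

A Conditional Markov Chain (CMC) is a Conditional Random Field [1] on a line. Its mixing time determines how much context is needed to predict a label, and how many effectively independent examples a training sequence contains. Large transition weights are common, because they express that some transitions hardly ever occur. It therefore matters how the mixing time depends on the weights.

The large-sample theory of CMCs was begun by Sinn and Poupart [2]. Sinn and Chen [3] extended it to unbounded features, with linear features and Gaussian observations as the motivating case. Both papers use the contraction of Hilbert's projective metric by positive matrices [4,5], as does much of the work on filter stability [6,7]. For matrices of projective diameter $\Delta$, a quantity linear in the weights, this gives a mixing time of order $e^{\Delta/2}$. Without randomness in the observations, that order is correct. Guarantees for learning from one large structured example likewise assume weak dependence or involve a mixing coefficient [8,9].

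Faster forgetting has been proved under special structure. Golowich, Moitra and Rohatgi [10] bound the forgetting time of a hidden Markov filter in terms of the informativeness of the observations alone. They require the observations to be generated by the model, which a discriminative model does not assume. Bednarski, DeWitt and Quas [11] obtain effective gaps between singular values of matrix products when non-degenerate noise is added to all $k^2$ entries. Such noise creates new transitions, whereas noise in the label scores only rescales columns and leaves $\Delta$ unchanged. For two labels, the scale $\Delta^2/\sigma^2$ is the Imry–Ma length [12] of the random-field Ising chain, which can be studied through a one-dimensional random walk [13,14]. The Aizenman–Wehr method [15,16] applies to general systems, but without monotonicity it controls spatial averages and not individual labels.

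This paper proves that every CMC with non-degenerate noise in its label scores obeys the Imry–Ma bound, with the optimal dependence on the number of labels. The transitions may be arbitrary, random and non-stationary, and the noise needs no moments. The proof uses an integration by parts along the derivative of the forward recursion, as in the Bismut–Elworthy–Li formula [17]. The new step is to observe that convexity makes this derivative itself monotone in that direction, and to turn the monotonicity into a contraction. A related idea, that a small advantage for one of two competing populations makes coexistence exceptional, appears in [18].

Sec. 2 fixes the notation. Sec. 3 proves the contraction theorem. Sec. 4 derives mixing properties and matching lower bounds. Sec. 5 treats Maximum Likelihood learning, and Sec. 6 lists open problems.

## 2 Conditional Markov Chains

**Preliminaries.** Let $\boldsymbol X=(X_t)_{t\in\mathbb Z}$ be the observations and $\boldsymbol Y=(Y_t)_{t\in\mathbb Z}$ the labels, with values in $\mathcal Y=\{1,\dots,k\}$, $k\ge2$. For $v\in\mathbb R^k$ put $\operatorname{osc}(v)=\max_j v(j)-\min_j v(j)$. The *Hilbert distance* of two positive vectors and the *diameter* of a positive matrix are

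$$d(\alpha,\alpha')=\operatorname{osc}(\log\alpha-\log\alpha'),\qquad \operatorname{diam}B=\max_{i,i',j,j'}\log\frac{B(i,j)B(i',j')}{B(i,j')B(i',j)}.$$

A matrix with a zero entry has infinite diameter. The mixing coefficient of [3] is $\phi(B)=e^{-\operatorname{diam}B}$. We write $\mathbf 1$ for the vector of ones and $\mathrm{TV}$ for the total variation distance.

**Definition.** Feature functions $\boldsymbol f$ and weights $\boldsymbol\lambda$ determine the matrices

$$M_t(i,j)=\exp\big(\boldsymbol\lambda^T\boldsymbol f(X_t,i,j)\big),\qquad M_{s,t}=M_{s+1}\cdots M_t .$$

We also allow zero entries, that is, forbidden transitions, provided no row or column of $M_t$ vanishes. The CMC on the window $[s,t]$ with boundary vectors $\alpha,\beta$ gives $(y_s,\dots,y_t)$ a probability proportional to

$$\alpha(y_s)\,M_{s+1}(y_s,y_{s+1})\cdots M_t(y_{t-1},y_t)\,\beta(y_t).$$

For $\alpha=\beta=\mathbf 1$ we denote this law by $\mathbb P^{(s:t)}(\cdot\mid\boldsymbol X)$. Its restriction to a smaller window has the same form, with positive boundary vectors that depend only on the matrices outside that window. The infinite chain $\mathbb P(\cdot\mid\boldsymbol X)$ is the limit as $s\to-\infty$ and $t\to\infty$; its existence is part of Corollary 1.

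**Basic properties.** The first two statements below are classical (see [4] and Chapter 3 of [5]). The third holds because $\mu\ge e^{-d(\mu,\mu')}\mu'$ entrywise.

**Proposition 1.**

(i) *If $A$ is non-negative with no zero column, then $d(\alpha A,\alpha'A)\le d(\alpha,\alpha')$.*

(ii) *If $B$ is positive, then $\operatorname{diam}B=\operatorname{diam}B^T$ is the largest distance between two rows of $B$. It equals the supremum of $d(\alpha B,\alpha'B)$ over non-zero $\alpha,\alpha'\ge0$. For positive vectors, $d(\alpha B,\alpha'B)\le\tanh(\frac14\operatorname{diam}B)\,d(\alpha,\alpha')$.*

(iii) *Positive probability vectors satisfy $\mathrm{TV}(\mu,\mu')\le d(\mu,\mu')$.*

On a window $[s,u]$ with $s<t<u$, the law of $Y_t$ is proportional to $(\alpha M_{s,t})(j)\,(M_{t,u}\beta)(j)$. Hence the laws $\mu,\mu'$ of $Y_t$ under any two choices of boundary vectors satisfy

$$\mathrm{TV}(\mu,\mu')\le\operatorname{diam}M_{s,t}+\operatorname{diam}M_{t,u}.\tag{1}$$

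## 3 Weak ergodicity

In this section we bound the time in which the products $M_{s,t}$ approach rank one. The first assumption says that the label scores contain some independent noise.

(A1) $M_t(i,j)=A_t(i,j)\,e^{\xi_t(j)}$, where the variables $\xi_t(j)$ are i.i.d. and independent of the sequence $(A_t)$. Their density $\varrho$ is absolutely continuous, with Fisher information $\int(\varrho')^2/\varrho\le\sigma^{-2}$.

Examples are the Gaussian, Laplace and Cauchy densities of scale $\sigma$. The law of $(A_t)$ is unrestricted. It is enough that (A1) holds in distribution and up to a scalar factor in each $M_t$, since such factors affect nothing below. Let $\mathcal F_t=\sigma(A_s,\xi_s:s\le t)$. The second assumption measures the size of the transition weights.

(A2) There are $r\in\mathbb N$ and $\Delta>0$ such that $\mathbb E[\operatorname{diam}M_{t,t+r}\mid\mathcal F_t]\le\Delta$ almost surely for all $t$.

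Only a first moment is involved, so transition features may be unbounded. Values $r>1$ accommodate forbidden transitions.

Our main example is the *linear model*

$$M_t(i,j)=\exp(a_{ij}+b_j^TX_t),\qquad X_t\in\mathbb R^p.\tag{2}$$

Define

$$\sigma(b)=\min\Big\{\big|\textstyle\sum_jc_jb_j\big|:\ \sum_jc_j=0,\ \sum_jc_j^2=1\Big\}.$$

This is positive exactly when $b_1,\dots,b_k$ are affinely independent, which is the generic situation if $p\ge k-1$.

**Proposition 2.** *In the linear model let $X_t=S_t+Z_t$, where the $Z_t$ are i.i.d. standard Gaussian and $(S_t)$ is any sequence independent of $(Z_t)$. If $\sigma(b)\ge\sigma>0$, then* (A1) *holds. Condition* (A2) *holds with $r=1$ and any positive $\Delta\ge\operatorname{diam}(e^{a_{ij}})$, and this diameter is at most $4\max_{i,j}|a_{ij}|$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and put $\zeta_t=(b_j^TZ_t)_j$. The matrix $\operatorname{Cov}(\Pi\zeta_t)-\sigma^2\Pi$ is positive semidefinite. So $\Pi\zeta_t$ has the law of $\Pi\xi_t+\xi_t'$, where $\xi_t\sim N(0,\sigma^2I)$ and $\xi_t'$ is an independent Gaussian vector. Multiples of $\mathbf 1$ contribute only scalar factors, so we may take $A_t(i,j)=\exp(a_{ij}+b_j^TS_t+\xi'_t(j))$. Rescaling columns does not change the diameter. $\square$

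After rescaling, this covers all stationary Gaussian observations whose spectral density matrix is uniformly positive definite.

We will use the following integration by parts. Put $\psi=-\varrho'/\varrho$. By Cauchy–Schwarz $\varrho'$ is integrable, so $\mathbb E[g'(\xi)]=\mathbb E[g(\xi)\psi(\xi)]$ for bounded Lipschitz $g$. In particular $\mathbb E[\psi(\xi)]=0$. For $t=1,\dots,n$ let $h_t\in\mathbb R^k$ be a bounded measurable function of $\xi_1,\dots,\xi_{t-1}$, and define

$$\mathcal D_h=\sum_{t=1}^n\sum_{j=1}^kh_t(j)\frac{\partial}{\partial\xi_t(j)},\qquad N_h=\sum_{t=1}^n\sum_{j=1}^kh_t(j)\,\psi(\xi_t(j)).$$

The coefficient $h_t$ does not depend on $\xi_t$, and the terms of $N_h$ are orthogonal. Therefore, for every bounded Lipschitz function $\Phi$ of $\xi_1,\dots,\xi_n$,

$$\mathbb E[\mathcal D_h\Phi]=\mathbb E[\Phi N_h],\qquad\mathbb E[N_h^2]\le\sigma^{-2}\sum_{t,j}\mathbb E[h_t(j)^2].\tag{3}$$

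Call a map $T:\mathbb R^k\to\mathbb R^k$ *admissible* if it preserves the coordinatewise order, satisfies $T(v+c\mathbf 1)=T(v)+c\mathbf 1$ for all $c\in\mathbb R$, and has convex coordinates. Admissible maps are closed under composition, and they are non-expansive for the maximum norm and for $\operatorname{osc}$. Put $\operatorname{diam}T=\sup_{v,v'}\operatorname{osc}(T(v)-T(v'))$. The forward recursion in logarithmic coordinates, $T(v)=\log(e^vA)$, is admissible, and $\operatorname{diam}T=\operatorname{diam}A$ for positive $A$.

The next lemma is the core of the paper. Only the last map is required to have finite diameter.

**Lemma 1.** *Let $T_1,\dots,T_{n+1}$ be deterministic admissible maps with $\delta:=\operatorname{diam}T_{n+1}<\infty$, and let $\xi_1,\dots,\xi_n$ be as in* (A1). *Put $G=T_{n+1}\circ(T_n+\xi_n)\circ\cdots\circ(T_1+\xi_1)$. Then, for all $v,v'\in\mathbb R^k$,*

$$\mathbb E\big[\operatorname{osc}(G(v')-G(v))\big]\le2\Big(\frac{k\delta^2}{\sigma^2n}\Big)^{1/4}\operatorname{osc}(v'-v).$$

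*Proof. Step 1: reduction to derivatives.* Convolve each $T_t$ with a smooth probability density of small compact support. This preserves admissibility, does not increase the diameter, and changes $G$ by a uniformly small amount. So we may assume that the $T_t$ are smooth, with bounded first and second derivatives. Their Jacobians $T_t'$ are then stochastic matrices.

Write $v'-v=c\mathbf 1+\operatorname{osc}(v'-v)\,q_0$ with $q_0\in[-\frac12,\frac12]^k$. By integrating along the segment from $v$ to $v'$, it suffices to show that

$$\mathbb E\big[\operatorname{osc}(G'(v_0)q_0)\big]\le2\Big(\frac{k\delta^2}{\sigma^2n}\Big)^{1/4}\quad\text{for every }v_0\in\mathbb R^k.\tag{4}$$

Define $v_t=T_t(v_{t-1})+\xi_t$ for $t\le n$, and $v_{n+1}=T_{n+1}(v_n)$. For $t\le n+1$ let $q_t=T_t'(v_{t-1})q_{t-1}$. Then $q_t$ lies in $[-\frac12,\frac12]^k$ and depends only on $\xi_1,\dots,\xi_{t-1}$, and $q_{n+1}=G'(v_0)q_0$.

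*Step 2: a monotone direction.* Let $\mathcal D$ and $N$ be the objects in (3) for the choice $h_t=q_t$. We have $\mathcal Dv_0=0$ and $\mathcal Dv_t=T_t'(v_{t-1})\mathcal Dv_{t-1}+q_t$ for $1\le t\le n$. By induction,

$$\mathcal Dv_t=t\,q_t\quad(t\le n),\qquad\mathcal Dv_{n+1}=n\,q_{n+1}.\tag{5}$$

Let $H_{t,j}$ be the Hessian of the $j$th coordinate of $T_t$ at $v_{t-1}$. Differentiating the recursion for $q_t$ and using (5) gives

$$\mathcal Dq_t(j)=\big(T_t'(v_{t-1})\,\mathcal Dq_{t-1}\big)(j)+(t-1)\,q_{t-1}^TH_{t,j}\,q_{t-1}.$$

The last term is non-negative by convexity, and $\mathcal Dq_0=0$. Hence

$$\mathcal Dq_t(j)\ge0\quad\text{for all }t\le n+1\text{ and all }j.\tag{6}$$

*Step 3: a bounded potential.* Put $q=q_{n+1}$ and $z=v_{n+1}-T_{n+1}(0)$, so that $\operatorname{osc}(z)\le\delta$ and $\mathcal Dz=nq$. For $K>0$ define

$$\Phi=\max_j\big(Kq(j)+z(j)\big)+\min_j\big(Kq(j)-z(j)\big).$$

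Since $\max_jz(j)+\min_j(-z(j))=0$, we have $|\Phi|\le K$. Let the maximum be attained at $j^+$ and the minimum at $j^-$. From $\operatorname{osc}(z)\le\delta$ we get

$$q(j^+)\ge\max_jq(j)-\delta/K,\qquad q(j^-)\le\min_jq(j)+\delta/K.$$

Both terms of $\Phi$ are Lipschitz in the noise, hence differentiable almost everywhere. At such a point their gradients are those of the expressions with index $j^+$ and $j^-$, respectively. By (5) and (6), almost surely

$$\mathcal D\Phi=K\,\mathcal Dq(j^+)+K\,\mathcal Dq(j^-)+n\big(q(j^+)-q(j^-)\big)\ \ge\ n\big(\operatorname{osc}(q)-2\delta/K\big).$$

On the other hand, (3) gives $\mathbb E[\mathcal D\Phi]\le K\,\mathbb E|N|\le K\sqrt{nk}/(2\sigma)$. Therefore

$$\mathbb E[\operatorname{osc}(q)]\le\frac{2\delta}K+\frac K{2\sigma}\sqrt{\frac kn}.$$

Taking the infimum over $K$ proves (4). $\square$

From now on we write

$$\tau=r+\Big\lceil\frac{256\,k\Delta^2}{\sigma^2}\Big\rceil,\qquad\varepsilon_n=4k\Delta\,2^{-n/\tau}.$$

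**Theorem 1.** *Suppose that* (A1) *and* (A2) *hold, and let $s\in\mathbb Z$.*

(i) *For all positive $\mathcal F_s$-measurable vectors $\alpha,\alpha'$ and all $n\ge0$,*

$$\mathbb E\big[d(\alpha M_{s,s+n},\alpha'M_{s,s+n})\mid\mathcal F_s\big]\le2^{-\lfloor n/\tau\rfloor}\,d(\alpha,\alpha').$$

(ii) *For all $n\ge r$, $\ \mathbb E[\operatorname{diam}M_{s,s+n}]\le\varepsilon_n$.*

*Proof.* (i) First let $n=\tau$, and put $m=\tau-r$. Condition on all the matrices $A_t$ and on all noise vectors except $\xi_{s+1},\dots,\xi_{s+m}$. This fixes $\alpha$, $\alpha'$ and $B=M_{s+m,s+\tau}$. Apply Lemma 1 with $T_t(v)=\log(e^vA_{s+t})$ for $t\le m$ and $T_{m+1}(v)=\log(e^vB)$. The expected distance is at most

$$2\Big(\frac k{\sigma^2m}\Big)^{1/4}(\operatorname{diam}B)^{1/2}\,d(\alpha,\alpha').$$

By (A2) and Jensen's inequality, $\mathbb E[(\operatorname{diam}B)^{1/2}\mid\mathcal F_s]\le\Delta^{1/2}$. As $m\ge256k\Delta^2/\sigma^2$, the resulting factor is at most $\frac12$. For general $n$, iterate over blocks of length $\tau$ and use Proposition 1(i) on the remainder.

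(ii) The rows $\alpha_1,\dots,\alpha_k$ of $M_{s,s+r}$ are almost surely positive and $\mathcal F_{s+r}$-measurable, and $\mathbb E[d(\alpha_i,\alpha_1)]\le\Delta$. By the triangle inequality,

$$\operatorname{diam}M_{s,s+n}\le\sum_{i=2}^kd(\alpha_iM_{s+r,s+n},\,\alpha_1M_{s+r,s+n}).$$

Now apply (i) and note that $\lfloor(n-r)/\tau\rfloor\ge n/\tau-2$. $\square$

The proof of (i) uses only admissibility. It therefore applies verbatim to any random admissible maps, such as the max-product recursion, with (A2) read for their compositions.

As an illustration, take the filter of a hidden Markov model with emissions $N(b_j,I)$ and transition probabilities at least $p_{\min}$. This is a linear model with $\Delta\le2\log(1/p_{\min})$. Birkhoff's theorem gives a forgetting time of order $1/p_{\min}$. Theorem 1 gives order $1+k\,\sigma(b)^{-2}\log^2(1/p_{\min})$, even if the signal $(S_t)$ in Proposition 2 has nothing to do with the model.

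## 4 Mixing properties

### 4.1 Upper bounds

The first two parts of the following corollary are quantitative counterparts of Theorems 2 and 3 in [3]. The third is an effective gap between the two leading Lyapunov exponents.

**Corollary 1.** *Suppose that* (A1) *and* (A2) *hold. Then the infinite chain is well-defined almost surely, and the following is true for $t\in\mathbb Z$ and $n\ge r$.*

(i) *With the supremum taken over $E\in\sigma(Y_u:u\le t)$ and $F\in\sigma(Y_u:u\ge t+n)$,*

$$\mathbb E\Big[\sup_{E,F}\big|\mathbb P(E\cap F\mid\boldsymbol X)-\mathbb P(E\mid\boldsymbol X)\,\mathbb P(F\mid\boldsymbol X)\big|\Big]\le\varepsilon_n.$$

(ii) $\mathbb E\big[\mathrm{TV}\big(\mathbb P(Y_t\in\cdot\mid\boldsymbol X),\ \mathbb P^{(t-n:t+n)}(Y_t\in\cdot\mid\boldsymbol X)\big)\big]\le2\varepsilon_n$.

(iii) *The two largest singular values $\mathsf s_1\ge\mathsf s_2$ satisfy, almost surely,*

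$$\liminf_{n\to\infty}\frac1n\log\frac{\mathsf s_1(M_{0,n})}{\mathsf s_2(M_{0,n})}\ge\frac{\log2}\tau.$$

*Proof.* Since $\sum_n\varepsilon_n<\infty$, we have $\operatorname{diam}M_{s-n,s}\to0$ almost surely. Any two of the vectors $\mathbf 1^TM_{s-n',s}$ with $n'\ge n$ are within this distance of each other. After normalization they therefore converge to a positive vector. The same holds at the right end of a window, so the infinite chain exists.

The laws of $Y_{t+n}$ given $Y_t=i$ are proportional to $M_{t,t+n}(i,\cdot)\beta(\cdot)$, with $\beta$ independent of $i$. By Proposition 1 they differ by at most $\operatorname{diam}M_{t,t+n}$ in total variation. The Markov property and Theorem 1(ii) give (i). Part (ii) follows from (1).

For (iii), let $B=M_{0,n}$ and $\tilde B(i,j)=B(i,1)B(1,j)/B(1,1)$. Then $\tilde B$ has rank one, and $|\tilde B-B|\le(e^{\operatorname{diam}B}-1)B$ entrywise. Hence $\mathsf s_2(B)\le(e^{\operatorname{diam}B}-1)\,\mathsf s_1(B)$. By Markov's inequality and the Borel–Cantelli lemma, $\operatorname{diam}M_{0,n}\le n^2\varepsilon_n$ for all large $n$. $\square$

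The next theorem drops (A2). It holds for arbitrarily large weights, and even when forbidden transitions split the labels into classes that never communicate.

**Theorem 2.** *Suppose that* (A1) *holds. Consider the CMC $\mathbb P^{(s:u)}(\cdot\mid\boldsymbol X)$ on any window containing $[0,n]$, where $n\ge1$. Let $I_n(\boldsymbol X)$ be the mutual information under this law between the labels at times $\le0$ and those at times $\ge n$. Then*

$$\mathbb E[I_n(\boldsymbol X)]\le4\sqrt{\frac k{\sigma^2n}}.$$

*Proof.* Condition on all the $A_t$ and on all noise vectors except $\xi_1,\dots,\xi_n$. This fixes the boundary vectors $\alpha,\beta$ of the window $[0,n]$. Let $\mu$ be the law of $(Y_0,\dots,Y_n)$, regarded as a function of $\xi_1,\dots,\xi_n$, and write $I(\cdot\,;\cdot)$ for mutual information under $\mu$. Put $\pi(i)=\mu(Y_0=i)$, $\mu_t(j)=\mu(Y_t=j)$ and

$$\pi_t(i\mid j)=\mu(Y_0=i\mid Y_t=j)=\frac{\alpha(i)M_{0,t}(i,j)}{\sum_l\alpha(l)M_{0,t}(l,j)},\qquad\omega_t(i,j)=\frac{\pi_t(i\mid j)}{\pi(i)}.$$

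The factor $e^{\xi_t(j)}$ cancels, so $\pi_t(i\mid j)$ depends only on $\xi_1,\dots,\xi_{t-1}$. Moreover,

$$\frac{\partial\pi(i)}{\partial\xi_t(j)}=\operatorname{Cov}_\mu\big(\mathbf 1(Y_0=i),\mathbf 1(Y_t=j)\big)=\pi(i)\mu_t(j)\big(\omega_t(i,j)-1\big).$$

This is at most $\pi(i)$ in absolute value, so $\Phi_i=\sqrt{\pi(i)}$ is bounded and Lipschitz.

Let $\mathcal D_i$ and $N_i$ be the objects in (3) for $h_t(j)=\sqrt{\pi_t(i\mid j)}$. Write $\langle\cdot\rangle_t$ for the average over $(i,j)$ with weights $\pi(i)\mu_t(j)$. Then

$$\sum_i\mathcal D_i\Phi_i=\frac12\sum_{t=1}^n\big\langle\omega_t^{3/2}-\omega_t^{1/2}\big\rangle_t.$$

We have $\langle\omega_t\rangle_t=1$, hence $\langle\omega_t^{1/2}\rangle_t\le1$. Together with $\log\omega\le2(\sqrt\omega-1)$ this gives

$$I(Y_0;Y_t)=\langle\omega_t\log\omega_t\rangle_t\le2\big(\langle\omega_t^{3/2}\rangle_t-1\big)\le2\big\langle\omega_t^{3/2}-\omega_t^{1/2}\big\rangle_t.$$

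By the Markov property, $I_n(\boldsymbol X)=I(Y_0;Y_n)\le I(Y_0;Y_t)$ for $t\le n$. Since $\sum_i\Phi_i^2=1$ and $\sum_i\pi_t(i\mid j)=1$, formula (3) and Cauchy–Schwarz yield

$$\frac n4\,\mathbb E[I_n(\boldsymbol X)]\le\mathbb E\sum_i\Phi_iN_i\le\Big(\sum_i\mathbb E[N_i^2]\Big)^{1/2}\le\frac{\sqrt{nk}}\sigma.\qquad\square$$

### 4.2 Lower bounds

Here we consider the linear model (2) with i.i.d. observations. Its *halving time* $t_{1/2}$ is the least $n$ such that

$$\mathbb E[d(\alpha M_{0,n},\alpha'M_{0,n})]\le\tfrac12d(\alpha,\alpha')\quad\text{for all positive }\alpha,\alpha'.$$

Theorem 1 says that $t_{1/2}\le\tau$. All our examples consist of two groups of labels that rarely communicate.

**Lemma 2.** *Partition $\mathcal Y$ into non-empty sets $\mathcal Y_+$ and $\mathcal Y_-$, choose numbers $w_j>0$, and put*

$$\eta(x)=\log\sum_{j\in\mathcal Y_+}w_je^{b_j^Tx}-\log\sum_{j\in\mathcal Y_-}w_je^{b_j^Tx}.$$

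*Suppose that $\operatorname{Var}\eta(X_t)\le\nu^2$. Then for every $\Delta>0$ there are transition weights with $\operatorname{diam}(e^{a_{ij}})=\Delta$ and*

$$t_{1/2}\ge\tfrac1{64}\min\{\Delta^2/\nu^2,\ e^{\Delta/4}\}.$$

*Proof.* Multiplying the $w_j$ on $\mathcal Y_+$ by a constant, we may assume $\mathbb E[\eta(X_t)]=0$. Let $e^{a_{ij}}=w_j$ if $i$ and $j$ are in the same group, and $e^{a_{ij}}=e^{-\Delta/2}w_j$ otherwise. This matrix has diameter $\Delta$.

Let $\alpha$ give equal mass to both groups, and obtain $\alpha'$ by multiplying $\alpha$ by $e$ on $\mathcal Y_+$. Let $z_t$ and $z_t'$ be the log-ratios of the two group masses of $\alpha M_{0,t}$ and $\alpha'M_{0,t}$. These vectors are proportional on each group, so their distance is $|z_t-z_t'|$. We have $z_0=0$ and $z_0'=1$, and both sequences satisfy

$$z_t=z_{t-1}+\eta(X_t)+\log\frac{1+e^{-\Delta/2-z_{t-1}}}{1+e^{-\Delta/2+z_{t-1}}}.$$

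The last term has absolute value at most $e^{|z_{t-1}|-\Delta/2}$.

Let $n$ be at most the claimed bound, and put $W_t=\sum_{s=1}^t\eta(X_s)$. By Kolmogorov's maximal inequality, $\max_{t\le n}|W_t|\le\Delta/4$ with probability at least $\frac34$. On this event, induction over $t\le n$ gives

$$|z_t-z_0-W_t|\le te^{2-\Delta/4}\le\tfrac18,$$

and likewise for $z_t'$. So $|z_n-z_n'|\ge\frac34$ on this event, and $\mathbb E|z_n-z_n'|\ge\frac9{16}>\frac12$. $\square$

**Theorem 3.** *Let $k$ be even and $0<\sigma\le1$. Let the $X_t$ be i.i.d. standard Gaussian in $\mathbb R^k$, and let $b_j$ be $\sigma$ times the $j$th unit vector, so that* (A1) *holds.*

(i) *For every $\Delta>0$ there are transition weights of diameter $\Delta$ with*

$$t_{1/2}\ge\tfrac1{2000}\min\{k\Delta^2/\sigma^2,\ e^{\Delta/4}\}.$$

(ii) *There is a transition matrix, with forbidden transitions, for which the CMC on $[0,n]$ satisfies, for all $n\ge1$,*

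$$\mathbb E[I_n(\boldsymbol X)]\ge\tfrac1{64}\min\big\{1,\sqrt{k/(\sigma^2n)}\big\}.$$

Thus Theorem 1 is optimal in $k$, $\Delta$ and $\sigma$ simultaneously once $e^{\Delta/4}\ge k\Delta^2/\sigma^2$. Some restriction of this kind is necessary, since Birkhoff's bound gives $t_{1/2}=O(e^{\Delta/2})$.

*Proof.* Take two groups of size $m=k/2$, and $w_j=1$. Let $\xi_1,\dots,\xi_m$ be i.i.d. $N(0,\sigma^2)$ scalars with average $\bar\xi$. The Gaussian Poincaré inequality and the bound $\sum_le^{\xi_l}\ge me^{\bar\xi}$ give

$$\operatorname{Var}\log\sum_{j=1}^me^{\xi_j}\le\sigma^2\,\mathbb E\sum_j\Big(\frac{e^{\xi_j}}{\sum_le^{\xi_l}}\Big)^2\le\frac{\sigma^2}m\,\mathbb E\,e^{2(\xi_1-\bar\xi)}\le\frac{e^2\sigma^2}m\le\frac{15\sigma^2}k.$$

So Lemma 2 applies with $\nu^2=30\sigma^2/k$, which proves (i).

For (ii), set $a_{ij}=0$ within the groups and forbid transitions between them. All labels then lie in the same group. The log-odds of the group is $U-U'$, where $U,U'$ are i.i.d. with standard deviation at most $\kappa:=4\sigma\sqrt{n/k}$. The information $I_n(\boldsymbol X)$ is at least the entropy of the group, which exceeds $\frac12$ when $|U-U'|\le1$.

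By Chebyshev's inequality, at most $4\kappa+1$ disjoint unit intervals carry probability at least $\frac34$ under the law of $U$. By Cauchy–Schwarz, $U$ and $U'$ fall into the same one with probability at least $\frac9{16}(4\kappa+1)^{-1}$. Hence $\mathbb E[I_n(\boldsymbol X)]\ge\frac9{32}(1+16\sigma\sqrt{n/k})^{-1}$, which implies (ii). $\square$

Next we show that the rank condition in Proposition 2 is needed. Let $X_t=\theta Z_t$ with $Z_t$ i.i.d. standard Gaussian. If the $b_j$ are affinely independent, Theorem 1 gives $t_{1/2}\le2+C(b)\Delta^2/\theta^2$ for all transition weights and all $\theta>0$. By part (i) below, this bound characterizes affine independence. By part (ii), well-separated weight vectors alone do not give any polynomial bound.

**Theorem 4.** *Let $X_t=\theta Z_t$ as above.*

(i) *If $b_1,\dots,b_k$ are affinely dependent, there is $c(b)>0$ with the following property. For all $\theta,\Delta>0$, some transition weights of diameter $\Delta$ have $t_{1/2}\ge c(b)\min\{\Delta^2/\theta^4,\ e^{\Delta/4}\}$.*

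(ii) *If $p=1$, $b_j=j$ and $\theta^2=1/(4k)$, then some transition weights of diameter $4k$ have $t_{1/2}\ge2^k/64$.*

*Proof.* (i) Choose coefficients with $\sum_jc_j=0$, $\sum_jc_jb_j=0$ and $\sum_j|c_j|=2$. Let $\mathcal Y_+=\{j:c_j>0\}$ and $w_j=|c_j|$. Then $\eta$ and its gradient vanish at $0$. Its Hessian is a difference of two covariance matrices of distributions on $\{b_1,\dots,b_k\}$, so it is bounded. Hence $\operatorname{Var}\eta(X_t)<C\theta^4$ for some $C=C(b)$. By dominated convergence, this remains true when the vanishing $w_j$ are replaced by small positive numbers. Apply Lemma 2.

(ii) Group the labels by parity and take $w_j=\binom{k-1}{j-1}$. With $y=\tanh(|x|/2)$, the binomial theorem and the convexity of $\operatorname{artanh}$ on $[0,1)$ give

$$|\eta(x)|=2\operatorname{artanh}(y^{k-1})\le2y^{k-2}\operatorname{artanh}y\le|x|^{k-1}.$$

Therefore $\operatorname{Var}\eta(X_t)\le(2k\theta^2)^{k-1}=2^{1-k}$. Apply Lemma 2 with $\Delta=4k$. $\square$

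## 5 Maximum Likelihood learning

We now ask how long a training sequence must be for Maximum Likelihood to label new sequences well. Consider the linear model (2), with weights $\boldsymbol\lambda=(a,b)\in\mathbb R^J$, where $J=k^2+kp$. We assume:

(A3) The observations are i.i.d., have the form in Proposition 2, and satisfy $L:=1+\mathbb E\|X_t\|_1<\infty$.

(A4) The parameter space $\boldsymbol\Theta$ is a compact subset of $[-R,R]^J$, with $R\ge1$, on which $\sigma(b)\ge\sigma>0$.

Theorem 1 then holds on all of $\boldsymbol\Theta$ with $\Delta=4R$ and $\tau=1+\lceil4096\,kR^2/\sigma^2\rceil$.

The training labels $\boldsymbol Y_n=(Y_0,\dots,Y_n)$ are drawn from $\mathbb P^{(0:n)}_{\boldsymbol\lambda_*}(\cdot\mid\boldsymbol X)$ for some $\boldsymbol\lambda_*\in\boldsymbol\Theta$. The estimate $\hat{\boldsymbol\lambda}_n$ maximizes $\mathbb P^{(0:n)}_{\boldsymbol\lambda}(\boldsymbol Y_n\mid\boldsymbol X)$ over $\boldsymbol\Theta$. We measure the quality of $\boldsymbol\lambda$ on a fresh infinite sequence by

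$$\mathcal R(\boldsymbol\lambda)=\mathbb E\big[\mathrm{TV}\big(\mathbb P_{\boldsymbol\lambda}(Y_0\in\cdot\mid\boldsymbol X),\ \mathbb P_{\boldsymbol\lambda_*}(Y_0\in\cdot\mid\boldsymbol X)\big)\big].$$

Predicting at each position the most probable label under $\boldsymbol\lambda$ exceeds the Bayes error rate by at most $2\mathcal R(\boldsymbol\lambda)$.

**Theorem 5.** *Suppose that* (A3) *and* (A4) *hold. Let $\epsilon,\gamma\in(0,1)$ and $\ell=\lceil\tau\log_2(256kR/\epsilon)\rceil$. Then*

$$\mathbb P\big(\mathcal R(\hat{\boldsymbol\lambda}_n)>\epsilon\big)\le\gamma+2\Big\lceil\frac{4RnL}\gamma\Big\rceil^J\exp\Big(-\frac{\epsilon^2}8\Big\lfloor\frac n{2\ell}\Big\rfloor\Big).$$

*In particular, up to logarithmic factors, a training sequence of length $J(1+kR^2/\sigma^2)/\epsilon^2$ suffices.*

*Proof.* We combine Theorem 1 with the standard argument based on Hellinger affinities and a covering [19]. Call $\boldsymbol\lambda\in\boldsymbol\Theta$ *bad* if $\mathcal R(\boldsymbol\lambda)>\epsilon$, and first fix a bad $\boldsymbol\lambda$.

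For $h=1,\dots,H:=\lfloor n/(2\ell)\rfloor$, consider the block $[t_h-\ell,t_h+\ell]$ with centre $t_h=(2h-1)\ell$. Let $V_h$ be the total variation distance between the laws of $Y_{t_h}$ under $\boldsymbol\lambda$ and $\boldsymbol\lambda_*$, both computed on this block alone. Let $\Gamma_h$ be the sum of the four diameters of $M_{t_h-\ell,t_h}$ and $M_{t_h,t_h+\ell}$ under $\boldsymbol\lambda$ and $\boldsymbol\lambda_*$. The variables $Q_h=\max\{V_h-\Gamma_h,0\}$ are i.i.d. and lie in $[0,1]$.

Theorem 1(ii) gives $\mathbb E[\Gamma_h]\le64kR\,2^{-\ell/\tau}\le\epsilon/4$. By (1), $\mathcal R(\boldsymbol\lambda)\le\mathbb E[V_h]+\mathbb E[\Gamma_h]$. Hence $\mathbb E[Q_h]\ge\epsilon/2$.

Now fix $\boldsymbol X$ and consider the two chains on $[0,n]$. Conditioning on $Y_{t_1},\dots,Y_{t_{h-1}}$ changes only the left boundary vector of block $h$. By (1), the two conditional laws of $Y_{t_h}$ are therefore at total variation distance at least $Q_h$, whatever values we condition on.

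The affinity $\operatorname{Aff}(\mu,\mu')=\sum\sqrt{\mu\mu'}$ satisfies $\operatorname{Aff}\le\sqrt{1-\mathrm{TV}^2}\le1-\mathrm{TV}^2/2$, and it does not decrease when we pass to marginals. Pass to the marginal of $(Y_{t_1},\dots,Y_{t_H})$ and sum out these labels from last to first. This gives

$$\operatorname{Aff}\big(\mathbb P^{(0:n)}_{\boldsymbol\lambda}(\cdot\mid\boldsymbol X),\ \mathbb P^{(0:n)}_{\boldsymbol\lambda_*}(\cdot\mid\boldsymbol X)\big)\le\prod_{h=1}^H(1-Q_h^2/2).$$

The right-hand side has expectation at most $(1-\epsilon^2/8)^H$. Markov's inequality for the square root of the likelihood ratio yields

$$\mathbb P\Big(\mathbb P^{(0:n)}_{\boldsymbol\lambda}(\boldsymbol Y_n\mid\boldsymbol X)\ge e^{-1}\,\mathbb P^{(0:n)}_{\boldsymbol\lambda_*}(\boldsymbol Y_n\mid\boldsymbol X)\Big)\le2e^{-H\epsilon^2/8}.\tag{7}$$

The log-likelihood is Lipschitz in $\boldsymbol\lambda$ for the maximum norm, with constant $2\sum_{t=1}^n(1+\|X_t\|_1)$. With probability at least $1-\gamma$, this constant is at most $2nL/\gamma$. Partition $[-R,R]^J$ into $\lceil4RnL/\gamma\rceil^J$ cubes of side at most $\gamma/(2nL)$, and select one bad point from each cube that contains one.

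Suppose the Lipschitz bound holds and $\hat{\boldsymbol\lambda}_n$ is bad. Then the selected point in its cube has log-likelihood at least that of $\boldsymbol\lambda_*$ minus $1$. A union bound over the selected points, using (7), completes the proof. $\square$

Without the condition $\sigma(b)\ge\sigma$, no estimator has a guarantee polynomial in $R$. Take $k=2$, $b=0$, $a_{12}=a_{21}=-R$, $a_{22}=0$ and $a_{11}=\pm e^{-R/2}$. The stationary law of $Y_0$ is proportional to the squared Perron vector of $(e^{a_{ij}})$. As $R\to\infty$ it concentrates on label $1$ for the positive sign and on label $2$ for the negative sign. Yet the two log-likelihoods on $[0,n]$ differ by at most $2ne^{-R/2}$, so telling the two cases apart requires $n$ of order at least $e^{R/2}$.

## 6 Conclusions

Non-degenerate noise in the label scores reduces the worst-case mixing time of a Conditional Markov Chain from exponential in $\Delta$ to order $k\Delta^2/\sigma^2$. It also forces conditional dependence to decay at a rate that does not involve the transition weights at all. The relevant property of the noise is its Fisher information, and its tails play no role. For linear features and Gaussian observations, the bound holds exactly when the labels' weight vectors are affinely independent, and it makes sequence labelling learnable from polynomially many labels.

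Several questions remain open. Our lower bounds concern expected distances, so the almost sure rate in Corollary 1(iii) may not be optimal; for the balanced two-label chain it is of order $1/\Delta$ [20]. The integration by parts needs a noise density, and we do not know the right condition for discrete observations. Finally, the constraint $\sigma(b)\ge\sigma$ is not convex, so Theorem 5 bounds the sample size but not the cost of computing the estimate.
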